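\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\hatg}{\hat g}
\newcommand{\HIGW}{\texttt{HTE-IGW}}

\title{A Short Regret Analysis for Contextual Bandits with\\ Heterogeneous Treatment Effect Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \HIGW{} algorithm of Carranza, Krishnamurthy and Athey reduces contextual bandits to treatment effect estimation and tolerates an unknown amount of misspecification. We give a short, self-contained proof of its regret bound. The proof includes the analysis of the misspecification test, which the original imports from earlier work. It rests on a one-sided induction at each context, bounding inverse propensities by true reward gaps, and on the observation that the test compares two quantities of which at least one is small. The resulting bound has explicit constants and holds at all horizons simultaneously.
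\end{abstract}

\section{INTRODUCTION}

We revisit the reduction of stochastic contextual bandits to heterogeneous treatment effect estimation due to \citet{cka}. Their algorithm, \HIGW{}, fits a model with an $R$-loss oracle once per epoch and samples actions by inverse gap weighting. If its rewards fall suspiciously low, it reverts to an earlier sampling rule. Their main theorem bounds the regret by an estimation term plus $\calO(\sqrt{KB}\,T)$, where $K$ is the number of actions, $T$ is the horizon, and $B$ measures misspecification.

The original proof has three layers. It represents each sampling rule as a product measure on the space of all policies. It then bounds the error in evaluating each policy, and uses this in an induction showing that true and estimated regret bound each other. For that induction it refers to Lemma~8 of \citet{sx}. Finally, it assumes two guarantees for the misspecification test, for which it refers to Lemmas~9 and~10 of \citet{kha}.

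In this paper, we replace these layers by two short arguments.
\begin{enumerate}
\item At each context, we carry a single inequality from one epoch to the next: the inverse probability of an action is at most an intercept plus a multiple of its \emph{true} gap. The intercept has mean at most $2K$. One application of the AM--GM inequality gives both this inequality for the next epoch and that epoch's regret bound.
\item The test compares the reward lost so far with a bound on the loss from reverting. We show that the smaller of the two is always small, so either outcome of the test is acceptable. There is no need to determine when the test first fails.
\end{enumerate}
The only outside results we use are Hoeffding's lemma and Ville's inequality.

\subsection{Related Work}

\paragraph{Contextual Bandits}
Inverse gap weighting is due to \citet{al}. It was analyzed with online oracles by \citet{fr}, whose use of AM--GM to separate squared error from inverse propensity we borrow. The analysis with offline oracles is due to \citet{sx}, who build on the bounds on inverse propensities by estimated regret in \citet{dudik} and \citet{agarwal}.

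The closest simplification we know of is that of \citet{qz}. They argue one context at a time, and so already avoid the policy space. Their framework handles far more general action spaces than ours, for an algorithm with a squared error oracle and no safety test. Their proof retains an off-policy evaluation lemma and a two-sided comparison of true and estimated regret (their Lemmas~4 and~5). A bound on inverse propensities by true gaps is a consequence of such a comparison. Our observation is that this consequence can serve as the induction hypothesis, which makes both lemmas unnecessary.

The misspecification test is due to \citet{kha}. So is the idea that a good fallback is available near the epoch where the estimation rate crosses the misspecification level.

\paragraph{Heterogeneous Treatment Effect Estimation}
The $R$-loss was introduced by \citet{nw}, following \citet{robinson}. We need one fact about it: with known propensities, its excess risk is a conditional variance. This is Proposition~1 of \citet{cka}, and we include a proof.

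\section{PRELIMINARIES}

\paragraph{Learning Setting}
There are $K$ actions. Pairs $(x_t,r_t)$ of a context and a reward vector in $[0,1]^K$ are drawn i.i.d.\ from an unknown distribution $D$. In round $t$ the learner sees $x_t$, picks $a_t$, and sees $r_t(a_t)$. Let $f^*(x,a)=\E[r(a)\mid x]$, and let $\pi^*(x)$ maximize $f^*(x,\cdot)$. The cumulative regret is
\[
\Reg(T)=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).
\]

\paragraph{Additional Notation}
A kernel $p$ assigns a distribution $p(\cdot|x)$ over actions to each context. We write $D(p)$ for the law of $(x,a,r(a))$ when $(x,r)\sim D$ and $a\sim p(\cdot|x)$. The symbol $\E_x$ averages over a fresh context, with everything else held fixed. Set
\[
\Delta(x,a)=f^*(x,\pi^*(x))-f^*(x,a),\qquad V^*=\E_x f^*(x,\pi^*(x)),\qquad V(p)=\E_{D(p)}[r(a)].
\]
The per-round regret of $p$ is $\rho(p)=V^*-V(p)=\E_x\sum_a p(a|x)\Delta(x,a)\in[0,1]$.

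\section{HETEROGENEOUS TREATMENT EFFECT ORACLE}

Fix a square-integrable function $\hat\mu$ of the context. The $R$-loss risk and excess risk of a model $g$ are
\[
\calR_p(g)=\E_{D(p)}\Big[\Big(r(a)-\hat\mu(x)-g(x,a)+\sum_b p(b|x)g(x,b)\Big)^2\Big],\qquad
\calE_p(g)=\calR_p(g)-\inf_{g'}\calR_p(g'),
\]
where $g'$ ranges over all functions. The misspecification of a model class $\calG$ is $B=\sup_p\inf_{g\in\calG}\calE_p(g)$. The learner does not know $B$.

\begin{proposition}\label{prop:var}
For every kernel $p$ and model $g$, we have $\calE_p(g)=\E_x\Var_{a\sim p(\cdot|x)}\big(g(x,a)-f^*(x,a)\big)$.
\end{proposition}

The proof is in Appendix~\ref{app:risk}. Our oracle assumption is that of \citet{cka}.

\begin{assumption}\label{ass:oracle}
There are a known rate $\xi$ and a universal constant $C_0$ with the following property. For every kernel $p$ and $\zeta\in(0,1)$, the oracle maps $n$ i.i.d.\ samples from $D(p)$ to a model $\hatg$ that satisfies $\calE_p(\hatg)\le\xi(n,\zeta)+C_0B$ with probability at least $1-\zeta$.
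\end{assumption}

\section{ALGORITHM}\label{sec:alg}

We now recall \HIGW{}, run with confidence parameter $\delta\in(0,1)$.

\paragraph{Epoch Schedule}
Let $0=\tau_0<\tau_1<\cdots$. Epoch $m$ consists of the $n_m=\tau_m-\tau_{m-1}$ rounds in $(\tau_{m-1},\tau_m]$, and $m(t)$ is the epoch of round $t$. For $m\ge2$ and $t\ge\tau_1$, put
\[
\xi_m=\xi\Big(n_{m-1},\frac{\delta}{2m^2}\Big),\qquad
w_m=\sqrt{\frac{\log(2m^2/\delta)}{n_{m-1}}},\qquad
S_t=\sum_{i=\tau_1+1}^t\sqrt{K\xi_{m(i)}}.
\]
We call the schedule and rate \emph{valid} if
\begin{equation}\label{eq:valid}
\xi_m\ge w_m^2\qquad\text{and}\qquad \xi_{m+1}\le4\xi_m\qquad\text{for all }m\ge2.
\end{equation}
\citet{cka} leave validity implicit. They need the first condition, up to a constant, to absorb a term $\sqrt{T\log(1/\delta)}$. The induction they invoke uses $\xi_{m+1}\le\xi_m$, which is stronger than the second. \citet{kha} impose conditions of both kinds explicitly. Appendix~\ref{app:valid} shows that the theorem is false if either condition is dropped.

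\paragraph{Adaptive Behavior}
The first kernel $p_1$ is uniform. For $m\ge2$, the oracle fits $\hatg_m$ to the data of epoch $m-1$. With $\gamma_m=\sqrt{K/(8\xi_m)}$ and $\hat a$ a maximizer of $\hatg_m(x,\cdot)$, set
\[
p_m(a|x)=\frac1{K+\gamma_m\big(\hatg_m(x,\hat a)-\hatg_m(x,a)\big)}\qquad(a\ne\hat a),
\]
and give $\hat a$ the remaining mass, which is at least $1/K$. It follows that, for every action $a$,
\begin{equation}\label{eq:igw}
\frac1{p_m(a|x)}\le K+\gamma_m\big(\hatg_m(x,\hat a)-\hatg_m(x,a)\big),\qquad
p_m(a|x)\,\gamma_m\big(\hatg_m(x,\hat a)-\hatg_m(x,a)\big)\le1.
\end{equation}
The algorithm plays $p_{m(t)}$ in round $t$ until the following test fails.

\paragraph{Misspecification Test}
Let $\bar r_m$ be the average reward observed in epoch $m$, and define
\[
c_m=\sqrt{\frac{\log(13m^2/\delta)}{2n_m}},\qquad L_t=\max_{m<m(t)}(\bar r_m-c_m).
\]
In each epoch $m\ge2$, the test is run after rounds $\tau_{m-1}+1,\tau_{m-1}+2,\tau_{m-1}+4,\dots$ and after round $\tau_m$. Testing after additional rounds of these epochs is also allowed. The test \emph{fails} at $t$ if
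\begin{equation}\label{eq:test}
\sum_{i=1}^t r_i(a_i)<tL_t-A_t.
\end{equation}
Let $\sigma\le\infty$ be the round of the first failure. In all later rounds the algorithm plays $p_{\hat m}$, where $\hat m$ attains the maximum in $L_\sigma$.

The tolerance $(A_t)_{t\ge\tau_1}$ may be any fixed non-decreasing sequence with
\begin{equation}\label{eq:tol}
A_t\ge\tau_1+\tau_1w_2+13S_t.
\end{equation}
One choice, available for every schedule, is equality. Another, for $\tau_{m+1}=2\tau_m$, is the tolerance of \citet{kha}:\footnote{Their test runs at a confidence level that is a universal fraction of $\delta$, which we fix as $\delta/13$. Their displayed threshold starts the sum $S_t$ at round $\tau_2$, whereas their regret bound starts it at $\tau_1+1$. Appendix~\ref{app:variants} covers the threshold as displayed too.}
\begin{equation}\label{eq:kha}
A_t=\tau_1+u_t+20.3\,S_t,\qquad u_t=\sqrt{2t\log\big(13\lceil m(t)+\log_2\tau_1\rceil^3/\delta\big)}.
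\end{equation}
It satisfies \eqref{eq:tol} because $\tau_1w_2=\sqrt{\tau_1\log(8/\delta)}\le u_t$.

\section{MAIN RESULTS}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:oracle} hold, with a valid schedule and rate. With probability at least $1-\delta$, \HIGW{} satisfies
\begin{equation}\label{eq:explicit}
\Reg(T)\le6A_T+32\sqrt{C_0KB}\;T\qquad\text{for all }T\ge\tau_1.
\end{equation}
In particular, for either of the two tolerances above,
\begin{equation}\label{eq:main}
\Reg(T)\le\calO\Bigg(\tau_1+\sum_{t=\tau_1+1}^T\sqrt{K\,\xi\Big(\tau_{m(t)-1}-\tau_{m(t)-2},\frac{\delta}{2m(t)^2}\Big)}+\sqrt{KB}\,T\Bigg).
\end{equation}
\end{theorem}

Bound \eqref{eq:main} is Theorem~1 of \citet{cka}, who absorb the cost $\tau_1$ of the uniform first epoch into the $\calO$. The complete proof is in Appendices~\ref{app:risk} and~\ref{app:analysis}. Appendix~\ref{app:scope} discusses the hypotheses, including the formulation in which the guarantees of the test are assumed.

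The proof uses the oracle only through the variance in Proposition~\ref{prop:var}. A variance is at most a second moment, so the same proof applies to squared error oracles.

\paragraph{Limitations}
We simplify the analysis but do not improve the rate, and we have not optimized the constants. The algorithm still needs to know $\xi$.

\section{CONCLUSION}

The regret guarantee of \HIGW{} follows from one inequality about inverse propensities and one about the two sides of the misspecification test. The first uses only the two properties \eqref{eq:igw} of the sampling rule, so it may also help to shorten other analyses based on offline oracles.

\begin{thebibliography}{99}

\bibitem[Abe and Long(1999)]{al}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

\bibitem[Agarwal et~al.(2014)]{agarwal}
A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In \emph{ICML}, 2014.

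\bibitem[Carranza et~al.(2023)]{cka}
A.~G. Carranza, S.~K. Krishnamurthy, and S.~Athey. Flexible and efficient contextual bandits with heterogeneous treatment effect oracles. In \emph{AISTATS}, 2023. arXiv:2203.16668.

\bibitem[Dud\'ik et~al.(2011)]{dudik}
M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and T.~Zhang. Efficient optimal learning for contextual bandits. In \emph{UAI}, 2011.

\bibitem[Foster and Rakhlin(2020)]{fr}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Krishnamurthy et~al.(2021)]{kha}
S.~K. Krishnamurthy, V.~Hadad, and S.~Athey. Adapting to misspecification in contextual bandits with offline regression oracles. In \emph{ICML}, 2021. arXiv:2102.13240.

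\bibitem[Nie and Wager(2021)]{nw}
X.~Nie and S.~Wager. Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika}, 108:299--319, 2021.

\bibitem[Qin and Zhang(2026)]{qz}
H.~Qin and C.~Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

\bibitem[Robinson(1988)]{robinson}
P.~M. Robinson. Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56:931--954, 1988.

\bibitem[Simchi-Levi and Xu(2022)]{sx}
D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 47, 2022. arXiv:2003.12699.

\bibitem[Ville(1939)]{ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\appendix

\section{$R$-LOSS EXCESS RISK}\label{app:risk}

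\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $\mu(x)=\sum_bp(b|x)f^*(x,b)$ and $d=g-f^*$. The residual inside $\calR_p(g)$ equals
\[
\big(r(a)-f^*(x,a)\big)+\big(\mu(x)-\hat\mu(x)\big)-\Big(d(x,a)-\sum_bp(b|x)d(x,b)\Big).
\]
The first term has mean zero given $(x,a)$, the second depends only on $x$, and the third has mean zero given $x$. So the three are orthogonal, and $\calR_p(g)$ is the sum of their second moments. Only the third depends on $g$. Its second moment is the stated variance, which vanishes at $g=f^*$.
\end{proof}

\section{ALGORITHM ANALYSIS}\label{app:analysis}

\subsection{Definitions}

We define $\hatg_m$, $p_m$ and $\bar r_m$ for \emph{all} $m$ by running the algorithm on the same randomness with the test switched off. In that run, the samples of epoch $m$ are i.i.d.\ from $D(p_m)$ given the past. The actual run agrees with it through round $\sigma$.

Let $q_i$ be the kernel used in round $i$ of the actual run, and put
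\[
P_t=\sum_{i\le t}\rho(q_i),\qquad N_t=\sum_{i\le t}\big(r_i(a_i)-V(q_i)\big),\qquad N_t^*=\sum_{i\le t}\big(r_i(\pi^*(x_i))-V^*\big).
\]
Then $N$ and $N^*$ are martingales, and $\Reg(T)=P_T+N_T^*-N_T$. Finally, let $\beta=\sqrt{C_0KB}$, and let $M\le\infty$ be the first $m\ge2$ with $\xi_m<C_0B$.

\subsection{High Probability Event}

\begin{lemma}\label{lem:event}
There is an event $\calW$ of probability at least $1-2\delta/3$ on which
\begin{enumerate}
\item[(a)] $\calE_{p_{m-1}}(\hatg_m)\le\xi_m+C_0B$ for all $m\ge2$;
\item[(b)] $|\bar r_m-V(p_m)|\le c_m$ for all $m\ge1$;
\item[(c)] $\max(|N_t|,|N_t^*|)\le\tau_1w_2+S_t\le A_t-1$ for all $t\ge\tau_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A centered variable $X$ confined to an interval of length one has $\E e^{\theta X}\le e^{\theta^2/8}$ for all real $\theta$ \citep{hoeffding}. A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$ \citep{ville}. Let $Z$ be a martingale with $Z_0=0$ whose increments lie, given the past, in intervals of length one. By the first fact, $\exp(\pm4wZ_t-2w^2t)$ are supermartingales for $w>0$. By the second,
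\begin{equation}\label{eq:max}
\Pr\big(|Z_t|>wt\text{ for some }t\ge n\big)\le2e^{-2nw^2}.
\end{equation}

By Assumption~\ref{ass:oracle}, (a) fails with probability at most $\sum_{m\ge2}\delta/(2m^2)<0.323\,\delta$. By \eqref{eq:max} within each epoch, (b) fails with probability at most $\sum_{m\ge1}2\delta/(13m^2)<0.254\,\delta$. By \eqref{eq:max} again, except with probability $4\sum_{m\ge2}(\delta/(2m^2))^2<0.083\,\delta$,
\[
\max(|N_t|,|N_t^*|)\le tw_m\qquad\text{for all }m\ge2\text{ and }t\ge n_{m-1}.
\]
Given $t\ge\tau_1$, this applies to $m=2$ and to $m=m(i)$ for each $\tau_1<i\le t$. The smallest of these bounds is at most $\tau_1w_2+\sum_{i=\tau_1+1}^tw_{m(i)}$. Now (c) follows from \eqref{eq:valid} and \eqref{eq:tol}.
\end{proof}

\subsection{Per-epoch Regret}

\begin{lemma}\label{lem:epoch}
On $\calW$, every epoch $m$ with $2\le m\le M$ has $\rho(p_m)\le12\sqrt{K\max(\xi_m,C_0B)}$.
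\end{lemma}

\begin{proof}
Put $\lambda_1=0$ and $\lambda_m=\sqrt{K/(8\max(\xi_m,C_0B))}$ for $m\ge2$. For $m\ge2$ we have $\lambda_{m-1}\le2\lambda_m$ by \eqref{eq:valid}. Also $\lambda_m\le\gamma_m$, with equality if $m<M$. We show by induction that for each $m<M$ there is a function $W_m\ge0$ with
\begin{equation}\label{eq:cover}
\frac1{p_m(a|x)}\le W_m(x)+2\lambda_m\Delta(x,a)\quad\text{for all }x,a,\qquad\E_xW_m\le2K.
\end{equation}
For $m=1$, take $W_1=K$.

Let $2\le m\le M$ and assume \eqref{eq:cover} for $m-1$. Write $\lambda=\lambda_m$ and $p=p_{m-1}$, and suppress the context $x$. Let $z(a)$ be $\hatg_m(a)-f^*(a)$ minus its mean under $p$, and set
\[
Y=2\lambda^2\sum_ap(a)z(a)^2+\frac{W_{m-1}}4 .
\]
Proposition~\ref{prop:var} and Lemma~\ref{lem:event}(a) give $\E_xY\le2\lambda^2(\xi_m+C_0B)+K/2\le K$. By AM--GM and \eqref{eq:cover},
\[
\lambda|z(a)|\le2\lambda^2p(a)z(a)^2+\frac1{8p(a)}\le2\lambda^2p(a)z(a)^2+\frac{W_{m-1}}8+\frac\lambda2\Delta(a).
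\]
Add this for two distinct actions $a,b$, and use $\hatg_m(a)-\hatg_m(b)=z(a)-z(b)-\Delta(a)+\Delta(b)$. The result is
\begin{equation}\label{eq:key}
\lambda\big(\hatg_m(a)-\hatg_m(b)\big)\le Y-\frac\lambda2\Delta(a)+\frac{3\lambda}2\Delta(b),
\end{equation}
which also holds trivially when $a=b$.

\emph{Take $a=\hat a$.} If $m<M$, then $\lambda=\gamma_m$, so \eqref{eq:igw} and \eqref{eq:key} give $1/p_m(b)\le K+Y+2\lambda\Delta(b)$. This is \eqref{eq:cover} with $W_m=K+Y$.

\emph{Take $b=\pi^*(x)$.} Since $\Delta(b)=0$, $\hatg_m(b)\le\hatg_m(\hat a)$ and $\lambda\le\gamma_m$, inequality \eqref{eq:key} gives
\[
\frac\lambda2\Delta(a)\le Y+\gamma_m\big(\hatg_m(\hat a)-\hatg_m(a)\big).
\]
Average over $a\sim p_m$ using \eqref{eq:igw}, and then over $x$. This yields $\frac\lambda2\rho(p_m)\le2K$, and the lemma follows because $4\sqrt8<12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

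\begin{proof}
We work on $\calW$.

\paragraph{Step 1: one side of the test is small.}
Since $\sum_{i\le t}r_i(a_i)=tV^*-P_t+N_t$, the failure condition \eqref{eq:test} reads $F_t>G_t$, where
\[
F_t=P_t-N_t-A_t,\qquad G_t=t(V^*-L_t).
\]
We claim that
\begin{equation}\label{eq:min}
\min(F_t,G_t)\le16\beta t\qquad\text{for every round }t\text{ with }\tau_1<t\le\sigma.
\end{equation}
If $m(t)\le M$, Lemma~\ref{lem:epoch} gives $P_t\le\tau_1+12S_t+12\beta t$. Hence $F_t\le12\beta t$ by Lemma~\ref{lem:event}(c) and \eqref{eq:tol}.

If $m(t)>M$, Lemma~\ref{lem:event}(b) gives $L_t\ge V(p_M)-2c_M$. Since $13M^2/\delta\le(2(M+1)^2/\delta)^2$, validity gives $c_M^2\le w_{M+1}^2\le\xi_{M+1}\le4\xi_M\le4\beta^2$. Hence $V^*-L_t\le\rho(p_M)+4\beta\le16\beta$ by Lemma~\ref{lem:epoch}. This proves \eqref{eq:min}.

\paragraph{Step 2: either outcome is acceptable.}
If the test passes at $s$, the minimum in \eqref{eq:min} is $F_s$. By Lemma~\ref{lem:event}(c),
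\begin{equation}\label{eq:pass}
P_s\le2A_s+16\beta s.
\end{equation}
This holds trivially for $s=\tau_1$ as well. If the test fails at $\sigma$, the minimum is $G_\sigma$. By Lemma~\ref{lem:event}(b),
\begin{equation}\label{eq:fail}
\rho(p_{\hat m})\le V^*-L_\sigma\le16\beta.
\end{equation}

\paragraph{Step 3: summing up.}
Fix $T\ge\tau_1$ and let $t=\min(T,\sigma)$. Let $s\le t$ be the last round at which the test passed, or $s=\tau_1$ if there is none. No test falls strictly between $s$ and $t$. So either $t\le s+1$, or $s$ and $t$ lie in the same epoch $m$ and $t-s\le s-\tau_{m-1}$. The kernel is constant on $(\tau_{m-1},t]$ in the latter case, so $P_t\le2P_s+1$ in both. By \eqref{eq:pass} and \eqref{eq:fail},
\[
P_T\le2P_s+1+16\beta(T-t)\le4A_T+1+32\beta T.
\]
Adding $N_T^*-N_T\le2(A_T-1)$ proves \eqref{eq:explicit}.

\paragraph{Step 4: size of the tolerance.}
For $T<2\tau_1$, bound \eqref{eq:main} is trivial. For $T\ge2\tau_1$, it suffices to check that $A_T=\calO(\tau_1+S_T)$. By \eqref{eq:valid}, the rounds in $(T/2,T]$ alone give $S_T\ge\frac12\sqrt{T\log(8/\delta)}\ge\frac12\tau_1w_2$. This settles the case of equality in \eqref{eq:tol}.

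For \eqref{eq:kha}, let $m=m(T)$. The same rounds lie in epochs $j\ge\max(2,m-1)\ge\sqrt m$, so $S_T\ge\frac12\sqrt{T\log(2m/\delta)}$. If $\tau_1\le4^m$, then $\lceil m+\log_2\tau_1\rceil\le3m$ and $u_T=\calO(S_T)$. Otherwise $T\le2^m\tau_1\le\tau_1^{3/2}$, so $T\log\lceil m+\log_2\tau_1\rceil=\calO(\tau_1^2)$ and $u_T=\calO(\tau_1+S_T)$.
\end{proof}

\section{SCOPE OF THE HYPOTHESES}\label{app:scope}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Other Formulations of the Test}\label{app:variants}

In this subsection $\xi(n,\zeta)$ is non-increasing in $\zeta$, as in the original analysis.

\paragraph{Assumed Guarantees}
Assumptions~2 and~3 of \citet{cka} admit any test with two properties, stated in terms of $m^*=\max\{m:C_0B\le\xi(n_m,\delta/(2m^2))\}$. The test does not fail through epoch $m^*+1$, and the kernels played afterwards have per-round regret $\calO(\sqrt{KB})$. In their setting $\xi_m$ is non-increasing, so $m^*+1\le M$. When $\calW$ and the two properties hold, Lemma~\ref{lem:epoch} gives $P_T\le\tau_1+12S_T+\calO(\sqrt{KB}\,T)$ at once. Lemma~\ref{lem:event}(c) and the first part of Step~4 then give \eqref{eq:main}.

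\paragraph{The Threshold as Displayed}
Suppose that the sum in \eqref{eq:kha} starts at round $\tau_2$. Here $n_1=n_2=\tau_1$ and $n_3=2\tau_1$, so $\xi_3\ge\xi_2$. Because $2(20.3-13)\ge13$, condition \eqref{eq:tol} still holds for $t\ge\tau_3$. For $s<\tau_3$, the bound $P_s\le4\tau_1$ replaces \eqref{eq:pass}. To obtain \eqref{eq:main}, it remains to prove \eqref{eq:fail} when $\sigma<\tau_3$.

A failure requires $0<L_\sigma\le1$, and the completed epochs have earned at least $\tau_1L_\sigma\ge\tau_2L_\sigma-\tau_1$. This rules out a failure in epoch~2. A failure in epoch~3 forces
\[
\sum_{\tau_2<i\le\sigma}r_i(a_i)<(\sigma-\tau_2)\big(L_\sigma-20.3\sqrt{K\xi_3}\big)-u_{\tau_2}.
\]
By Hoeffding's lemma with $\theta=-4u_{\tau_2}/n_3$ and Ville's inequality, the left side is at least $(\sigma-\tau_2)V(p_3)-u_{\tau_2}$, except with probability $\exp(-2u_{\tau_2}^2/n_3)\le\delta/13$. This fits in the slack of Lemma~\ref{lem:event}. If $M\ge3$, we get $V^*-L_\sigma\le\rho(p_3)-20.3\sqrt{K\xi_3}\le12\beta$. If $M=2$, the second case of Step~1 applies.

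\subsection{Neither Validity Condition Can Be Dropped}\label{app:valid}

Both examples have one context, $K=2$, $B=0$ and $\delta=1/4$. They apply to any test that, on failing, reverts permanently to a kernel already used.

\begin{example}[The first condition]
Let the two rewards be independent fair coins, and let $\calG=\{f^*\}$, $\xi(n,\zeta)=n^{-3}$ and $\tau_m=2^m$. Then $S_T$ is bounded. Every kernel is uniform, so $\Reg(T)$ is a sum of $T$ i.i.d.\ centered variables of variance $1/4$. By the central limit theorem, it exceeds $\sqrt T/4$ with limiting probability above $0.3$. Thus \eqref{eq:main} fails.
\end{example}

\begin{example}[The second condition]
Let the rewards be deterministically $(1,0)$, and let $\calG=\{f^*,1-f^*\}$ and $\xi(n,\zeta)=\log(e/\zeta)/n$. The oracle returns $1-f^*$ when its excess risk $4p(1)p(2)$ is at most $1/n$, and returns $f^*$ otherwise. It satisfies Assumption~\ref{ass:oracle}.

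Fix any constant $C$. Choose $n_2$ with $C\sqrt{2\xi_3}<1/4$, and then $n_1\ge2$ with $\gamma_2\ge4n_2$. Then $\hatg_2=f^*$ and $\hatg_3=1-f^*$, so $\rho(p_3)\ge1/2$. Take $n_3$ large and double the epoch lengths afterwards, so that $S_T=o(T)$.

If the test has not failed by round $\tau_3$, then $\Reg(\tau_3)\ge n_3/3>C(\tau_1+S_{\tau_3})$, outside an event of probability $0.1$. If it has failed, a kernel with positive regret is played forever, and the regret is almost surely linear. One of these cases has probability at least $1/2$. So for some $T$ we have $\Reg(T)>C(\tau_1+S_T)$ with probability greater than $\delta$.
\end{example}

\end{document}
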